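# On which scale can resistance be stable? Identification with callback data under known and unknown links

Claude

*Autonomous unpublished manuscript*

**Summary**

Callback data identify an outcome distribution under nonignorable nonresponse if the outcome has the same effect on the log odds of response in two calls. We ask which scales can replace the log odds, and whether the scale must be known. A link gives identification with two calls if and only if it lies between the log and the logit, subject to a strictness condition. The complementary log-log link qualifies, whereas the probit link fails with any number of calls. When the link is unknown, two calls give bounds that are sharp for a binary outcome. Three calls generically do not identify the outcome mean. Four calls generically identify the full-data distribution, provided that the response propensities in different calls overlap sufficiently.

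## 1. Introduction

Surveys often record the contact attempt at which each unit responds. Such callback data can be used to adjust for nonresponse that depends on the missing outcome. Alho (1990) proposed a linear logistic model with a common slope across calls, which was developed by Kim and Im (2014), Qin and Follmann (2014) and Guan et al. (2018). Miao et al. (2025) removed the linearity. Under their *stableness of resistance* assumption, the outcome has an arbitrary but common effect on the log odds of response in two calls, and this identifies the full-data distribution.

Later work treats missing covariates (Li et al., 2025), inequality measures (Wang et al., 2026a) and two-sample tests (Wang et al., 2026b), all on the logit scale. Other uses of callbacks rely on joint normality (Chen et al., 2018) or bound treatment effects among respondents (Behaghel et al., 2015).

An effect that is stable on one scale is generally not stable on another. The choice of scale is therefore a functional form assumption, even when everything else is nonparametric. In the discrete choice model that motivates stableness of resistance, it says that the utility errors are exactly logistic. Miao et al. (2025) suggest that other scales, such as the risk ratio, may also give identification. To our knowledge, the scales that do so have not been determined, and the case of an unknown scale has not been studied.

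We make three contributions. First, we give a necessary and sufficient condition on the link for identification with two calls. The logit lies on the boundary of the resulting class, and normal utility errors fall outside it. Second, we bound the outcome distribution over this whole class, without a sensitivity parameter. Third, we show that four is generically the smallest number of calls with which the link can be left unknown.

The link is known to affect identification in panel binary choice (Chamberlain, 2010) and in normal outcome models without callbacks (Miao et al., 2016), although those results do not apply here. Our sufficiency proof adapts the monotonicity argument of Miao et al. (2025). The four-call proof borrows two ideas: finite configurations that constrain an unknown additive scale (Luce and Tukey, 1964), and genericity through polynomial perturbations (Sauer et al., 1991).

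Section 2 describes the identification problem. Sections 3 and 4 treat known and unknown scales. Section 5 gives an illustration and Section 6 discusses limitations. The longer proofs are in the supplementary material at the end.

## 2. Preliminaries and challenges to identification

Let $Y$ be an outcome with density $f$. Let $R_k$ indicate that $Y$ is available after call $k=1,\dots,K$, with $R_0=0$. Everything may be read conditionally on fully observed covariates, which we suppress. Write
$$\pi_k(y)=\mathrm{pr}(R_k=1\mid R_{k-1}=0,Y=y),\qquad S_k=\prod_{j\le k}(1-\pi_j),\qquad p_k=S_{k-1}\pi_k .$$
The observed-data distribution is equivalent to the subdensities $f_k=fp_k$, $k\le K$.

A *link* is a continuous, strictly increasing function $g:(0,1)\to\mathbb R$. We put $F=g^{-1}$, $L=\log F$ and $Z=\operatorname{logit}F$.

**Assumption 1 (stableness of resistance on the scale $g$).** For $k=1,\dots,K$, $0<\pi_k<1$ and
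$$g\{\pi_k(y)\}=a_k+\Gamma(y),$$
where the intercepts $a_k$ and the index $\Gamma$ are unrestricted.

The model of Miao et al. (2025) has $K=2$ and $g=\operatorname{logit}$. Under Assumption 1,
$$\log(f_{k+1}/f_k)=L(a_{k+1}+\Gamma)-Z(a_k+\Gamma).\tag{1}$$

Call two full-data distributions *equivalent* if they have the same observed-data distribution. Summing $\tilde f\tilde p_j=fp_j$ over $j<k$ shows that $(\tilde f,\tilde\pi)$ is equivalent to $(f,\pi)$ exactly when
$$\tilde f=(1+\varepsilon)f,\qquad \frac1{\tilde\pi_k}=\frac1{\pi_k}+\frac{\varepsilon}{p_k}\quad(k\le K)\tag{2}$$
for some function $\varepsilon$ with $E\{\varepsilon(Y)\}=0$. Identification means that the model forces $\varepsilon=0$. Counting parameters does not decide this.

**Example 1 (normal utility errors).** Let $Y$ be binary with mean $0.5$. Let $\pi_1(y)=\Phi(0.5y)$ and $\pi_2(y)=\Phi(a_2+0.5y)$. At $a_2\approx-1.359$, the ratio $f_2/f_1$ is the same for both outcomes, about $0.087$. The distribution is therefore equivalent to one with missingness completely at random (MCAR) and mean $0.58$. Both distributions satisfy Assumption 1 with the probit link.

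## 3. Identification on a known scale

### 3.1 The identifying links

**Theorem 1.** *For $K=2$ and any link $g$, the following are equivalent.*

*(a) For every outcome space, the full-data distribution is identified under Assumption 1.*

*(b) For binary $Y$, no distribution satisfying Assumption 1 with $\Gamma(0)\ne\Gamma(1)$ is equivalent to an MCAR distribution.*

*(c) For some $\kappa>0$, both $\kappa g-\log$ and $\operatorname{logit}-\kappa g$ are nondecreasing on $(0,1)$, and at least one of them is strictly increasing.*

*Proof.* MCAR corresponds to constant $\Gamma$, so (a) implies (b).

Assume (b). For intervals $[x,x+\delta]$ and $[x',x'+\delta]$ in the range of $g$, with $\delta>0$, let
$$Q=\{Z(x+\delta)-Z(x)\}-\{L(x'+\delta)-L(x')\}.$$
If $Q=0$, take $a_1=x$, $a_2=x'$ and $\Gamma(y)=\delta y$. By (1), $f_2$ is proportional to $f_1$. An MCAR distribution with $\tilde f\propto f_1$ is then equivalent, contradicting (b).

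Thus $Q$ never vanishes. Its domain is convex and $Q>0$ when $x=x'$, so $Q>0$ everywhere. Subdividing two intervals of commensurable lengths into equal pieces shows that the difference quotient of $L$ on one is at most that of $Z$ on the other. Continuity extends this to all intervals.

Hence some $\kappa\in(0,\infty)$ separates the difference quotients of $L$ from those of $Z$, which gives both monotonicity statements. If neither were strict, $L$ and $Z$ would each have slope $\kappa$ on some interval, and $Q$ would vanish. This proves (c).

Assume (c), and rescale $g$ so that $\kappa=1$. Take two equivalent distributions, labelled so that $d=a_2-a_1\le\tilde d=\tilde a_2-\tilde a_1$. Suppose $x=g\{\pi_1(y)\}$ exceeds $\tilde x=g\{\tilde\pi_1(y)\}$. By (1),
$$L(x+d)-L(\tilde x+\tilde d)=Z(x)-Z(\tilde x)>0.$$
In particular $x+d>\tilde x+\tilde d$, and (c) gives
$$L(x+d)-L(\tilde x+\tilde d)\le x-\tilde x+d-\tilde d\le x-\tilde x\le Z(x)-Z(\tilde x).$$
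The first or the last inequality is strict, a contradiction. Therefore $\pi_1\le\tilde\pi_1$ and $f=f_1/\pi_1\ge\tilde f$ almost everywhere. Both densities integrate to one, so $\varepsilon=0$ in (2). ∎

We call a link satisfying (c) *identifying*, and normalize it to have $\kappa=1$. For differentiable links, the monotonicity statements read
$$\frac1p\le g'(p)\le\frac1{p(1-p)}.$$
Every contrast on an identifying scale thus lies between the log risk ratio and the log odds ratio.

**Example 2.** The family $g_\lambda(p)=\log[\{(1-p)^{-\lambda}-1\}/\lambda]$ of Aranda-Ordaz (1981) gives the log, complementary log-log and logit links at $\lambda=-1,0,1$. Since $pg_\lambda'(p)\to1$ as $p\to0$, only $\kappa=1$ is possible. Moreover,
$$1/g_\lambda'(p)=(1-p)\int_{1-p}^1u^{\lambda-1}\,du$$
is strictly decreasing in $\lambda$. Hence $g_\lambda$ is identifying exactly when $-1\le\lambda\le1$. An arbitrarily small step beyond the logit loses identification.

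### 3.2 Additional calls

For several familiar links, more calls do not repair the failure.

**Proposition 1.** *Suppose $F(x+\delta)/F(x)$ is unbounded for some $\delta>0$, as it is for the probit, log-log and identity links. For every $K$, there is a distribution with binary $Y$ and $\Gamma(y)=\delta y$ that satisfies Assumption 1 and is equivalent to an MCAR distribution with a different mean.*

*Proof.* The function $\ell(x)=L(x+\delta)-L(x)$ is continuous and unbounded above. Choose $a_1$ in its domain. Given $a_k$, the number $Z(a_k+\delta)-Z(a_k)$ exceeds $\ell(a_k)$, so it equals $\ell(a_{k+1})$ for some $a_{k+1}$. By (1), all the $f_k$ are proportional. The equivalent MCAR distribution has $\tilde f\propto f\pi_1$, which differs from $f$ when $Y$ is nondegenerate. ∎

## 4. Identification on an unknown scale

### 4.1 Bounds from two calls

Suppose we know only that the link is identifying. Let $r=f_2/f_1$ be the observed ratio of late to early respondents at each outcome value.

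**Theorem 2.** *Let Assumption 1 hold with $K=2$ and an identifying link.*

*(i) There is a constant $z>0$ such that, almost everywhere, $zr<1$ and $f$ lies between*
$$\frac{f_1}{1-zr}\qquad\text{and}\qquad f_1+\frac{f_2}{1-zr}.$$

*(ii) The ratio $\mathrm{pr}(R_2=0\mid Y=y)/r(y)$ is a nondecreasing function of $r(y)$.*

*Conversely, let $Y$ be binary with $r(0)\neq r(1)$. Every mass function $f>f_1+f_2$ that satisfies (i) and (ii) strictly is compatible with the observed data under some identifying link.*

The two expressions in (i) are the forms taken by $f$ under the log and logit links. They coincide when $z=1$, which corresponds to equally effective calls.

Part (ii) implies that the density ratio of nonrespondents to late respondents increases with $r$. On every identifying scale, treating nonrespondents as late respondents (Lin and Schaeffer, 1995) therefore corrects too little in the direction of large $r$.

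### 4.2 Three calls do not suffice

A third call supplies one further observed function, and the link is one further unknown function. This balance does not give identification, even locally. Consider the condition
$$F\in C^1,\qquad F(1-F)<F'<F.\tag{3}$$
After rescaling the index, the log, complementary log-log and logit links satisfy (3) over any compact range of probabilities in $(0,1)$.

**Theorem 3.** *Let $K=3$, with distinct intercepts and an identifying link. Suppose $\Gamma$ maps a bounded outcome space $\mathcal Y\subset\mathbb R$ onto a bounded open interval $I$. Suppose also that (3) holds near the closure of $I+[\min a_k,\max a_k]$.*

*For a set of outcome distributions that is open and dense in total variation, every value near $E(Y)$ is the mean of an equivalent distribution satisfying Assumption 1 with an identifying link. The intercepts can be kept fixed, and the new index is $\sigma(\Gamma)$ with $\sigma$ close to the identity in $C^1$.*

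### 4.3 Four calls suffice

If the propensities in different calls have disjoint ranges, the link can be chosen separately on each range. We therefore require overlap.

**Assumption 2 (overlap).** The index $\Gamma(Y)$ lies in an open interval $I$ and gives positive probability to every open subinterval. The length of $I$ exceeds $3(\max a_k-\min a_k)$.

Call $a\in\mathbb R^4$ *nonresonant* if $\sum n_ka_k\neq0$ for all integer vectors with $\sum n_k=0$ and $0<\sum|n_k|\le16$. This excludes finitely many hyperplanes.

To express genericity of the link, fix a compact interval $\Lambda$ and any Lipschitz function $F_0$ on it, for example the logistic function. Put
$$F_\beta(x)=F_0(x)+\sum_{j=0}^{39}\beta_jx^j,\qquad x\in\Lambda .$$

**Theorem 4.** *Let $K=4$ and let $a$ be nonresonant. The following holds for Lebesgue-almost every $\beta\in\mathbb R^{40}$.*

*Take any distribution satisfying Assumptions 1 and 2 with intercepts $a$, with $I+a_k\subset\Lambda$ for all $k$, and with $F=F_\beta$ on $\Lambda$. Suppose an equivalent distribution satisfies Assumptions 1 and 2 with an arbitrary link, arbitrary intercepts, and index $\sigma(\Gamma)$ for a continuous, strictly monotone $\sigma$. Then the two full-data distributions are equal.*

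The polynomials only measure the size of the exceptional set. The competing link is unrestricted, and the exceptional set does not depend on $f$ or $\Gamma$. The true propensities are bounded away from zero and one, so the result does not rest on tail behaviour. If $F_0$ satisfies (3), then so does $F_\beta$ for small $\beta$, and Theorems 3 and 4 apply to the same links.

The condition on $\sigma$ is automatic when $Y$ is scalar on an interval and both indices are continuous and strictly monotone. Among identifying links, all restrictions on the competitor can be replaced by a condition on the truth.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $K=4$ and an identifying link. Suppose that, as functions of the index on $I$,*
$$\sup\log\frac{f_1}{\sum_kf_k}-\inf\log\frac{f_1}{\sum_kf_k}>3\sup\max_{j,k}|\operatorname{logit}\pi_j-\operatorname{logit}\pi_k|.\tag{4}$$
*Then every equivalent distribution satisfying Assumption 1 with an identifying link meets the requirements on the competitor in Theorem 4.*

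Condition (4) asks that the outcome affect the timing of response strongly, relative to the differences in effectiveness between calls.

## 5. Real data illustration

Li et al. (2025) analyse a follow-up to the 2020 American National Election Study. Among 3892 sampled persons, 1312 answered the first invitation and 495 the second, with reported turnout of 87.9% and 81.9%. We round these figures to 1153 and 405 voters and ignore weights, covariates and sampling error. The calculation illustrates identification and is not a reanalysis of that study.

| Assumption | Turnout (%) |
|---|---|
| None | 40.0 to 93.6 |
| Nonrespondents resemble respondents | 86.2 |
| Stableness on the logit scale | 54.7 |
| Stableness on the complementary log-log scale | 59.9 |
| Stableness on the log scale | 65.4 |
| Stableness on some identifying scale | 53.6 to 68.6 |

The last row follows from Theorem 2 and is sharp up to its endpoints. The three named links all fit these counts exactly, yet differ by almost eleven percentage points. Stableness remains informative without a choice among them: it reduces the width of the identified interval from about 54 points to 15.

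## 6. Discussion

With two calls, the scale is a substantive part of the stableness of resistance assumption. Theorem 1 determines the available choices, and Theorem 2 describes their consequences. With four calls and sufficient overlap, the choice is generically unnecessary.

Theorem 1 concerns identification throughout a model with unrestricted $\Gamma$. A probit model may still be identified at particular distributions or under parametric restrictions.

Theorem 4 is generic. It covers almost every small polynomial perturbation of the logistic function, but does not decide whether that function itself is exceptional. It also needs an index that varies over an interval, so it does not cover binary outcomes.

For a known identifying link, the inverse probability weighted estimating equations of Miao et al. (2025) remain unbiased. We have not established rates of estimation for an unknown link.

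## Supplementary material

### S1. Proof of Theorem 2

Let $z=\exp(a_1-a_2)$. By Theorem 1(c), $1/z$ lies between the risk ratio and the odds ratio of $\pi_2$ against $\pi_1$. These equal $r/(1-\pi_1)$ and $r/(1-\pi_2)$. Hence $1-zr$ lies between $\pi_1=f_1/f$ and $\pi_2=f_2/(f-f_1)$, which is equivalent to (i).

By (1) and Theorem 1(c), $r$ is a strictly decreasing function of $\Gamma$. Also,
$$\log\{\mathrm{pr}(R_2=0\mid Y)/r\}=L(a_1+\Gamma)-Z(a_2+\Gamma)$$
is nonincreasing in $\Gamma$. This proves (ii).

For the converse, label the outcomes so that $r(1)<r(0)$. For $p<p'$, let $D(p,p')$ be the open interval from $\log(p'/p)$ to $\operatorname{logit}p'-\operatorname{logit}p$. Any value in it is the increment over $[p,p']$ of $\theta\log+(1-\theta)\operatorname{logit}$, for some $\theta\in(0,1)$.

Let $\mathrm{RR}_k$ and $\mathrm{OR}_k$ compare $\pi_k(1)$ with $\pi_k(0)$. The labelling gives $\mathrm{RR}_2<\mathrm{OR}_1$, and strict (ii) gives $\mathrm{RR}_1<\mathrm{OR}_2$. Since $\mathrm{OR}_k\le\mathrm{RR}_k$ whenever $\mathrm{RR}_k\le1$, both risk ratios must exceed one. The two sets $D\{\pi_k(0),\pi_k(1)\}$ therefore intersect.

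Strict (i) shows that $\pi_2(y)-\pi_1(y)$ has the same nonzero sign for both $y$. It also shows that the two sets $D$ comparing calls at a fixed outcome both contain $|\log z|$.

According to the order of the two middle probabilities among the four $\pi_k(y)$, either the two within-call probability intervals or the two within-outcome probability intervals have disjoint interiors. Choose $\theta$ on each interval of that pair so that their increments agree, and set $\theta=1/2$ elsewhere. Then
$$g'(p)=\frac{\theta(p)}p+\frac{1-\theta(p)}{p(1-p)}$$
defines an identifying link under which Assumption 1 holds. ∎

### S2. Proof of Theorem 3

Take a compact interval $I'$, containing the closure of $I$ in its interior, such that (3) holds near $I'+[\min a_k,\max a_k]$. Regard the propensities as functions of the index $t$. Following (2), define
$$\Psi_k(t,\varepsilon)=p_k(t)/\{S_{k-1}(t)+\varepsilon\}.$$

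*Step 1: two propensities determine the third.* For $j<l$,
$$\frac1{\Psi_j}=\sum_{k=j}^{l-1}\frac{p_k}{p_j}+\frac{p_l}{p_j}\frac1{\Psi_l}.$$
By (1) and (3), each $p_k/p_j$ with $k>j$ has negative derivative in $t$. A tangent vector annihilating $\Psi_j$ and $\Psi_l$ thus has zero $t$-component, and then zero $\varepsilon$-component.

The map $(\Psi_j,\Psi_l)$ is also injective on $I'\times\{0\}$. It is therefore a $C^1$ diffeomorphism on a neighbourhood of that segment.

*Step 2: construction of nearby links.* Let $\alpha<\alpha'<\alpha''$ be the ordered intercepts. Choose $[s_0,s_0+\eta]\subset I$ with $\eta$ smaller than both gaps. Let $\varphi_1,\varphi_2$ be nonzero smooth functions with disjoint compact supports in its interior. For small $\lambda\in\mathbb R^2$, set
$$G_\lambda(x)=F(x)+\lambda_1\varphi_1(x-\alpha)+\lambda_2\varphi_2(x-\alpha),\qquad x\in[s_0+\alpha,s_0+\alpha''].$$
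Extend $G_\lambda$ by requiring
$$G_\lambda(s+a_k)=\Psi_k\{t_\lambda(s),\varepsilon_\lambda(s)\},\qquad k=1,2,3,\quad s\in I'.$$
For $s\geq s_0$, Step 1 determines the value at $s+\alpha''$ from the other two. For $s\leq s_0$, it determines the value at $s+\alpha$. All three values are unperturbed near $s=s_0$, so the pieces join smoothly. Finitely many steps cover $I'$.

The resulting functions are jointly $C^1$ in $\lambda$ and their argument. At $\lambda=0$ they are $G_0=F$, $t_0(s)=s$ and $\varepsilon_0=0$. For small $\lambda$, therefore, $G_\lambda$ satisfies (3) and extends to the inverse of an identifying link. Also, $\sigma_\lambda=t_\lambda^{-1}$ is defined on $I$.

Put $e_\lambda(y)=\varepsilon_\lambda[\sigma_\lambda\{\Gamma(y)\}]$. Whenever $E\{e_\lambda(Y)\}=0$, equation (2) gives an equivalent distribution with inverse link $G_\lambda$ and mean $E(Y)+E\{Ye_\lambda(Y)\}$.

*Step 3: moving the mean.* Let $\dot e_i=\partial e_\lambda/\partial\lambda_i$ at $\lambda=0$. Where $\Gamma\in(s_0,s_0+\eta)$, the propensity with the middle intercept is unperturbed. There $\dot e_i=0$ holds exactly when $\partial t_\lambda/\partial\lambda_i$ also vanishes, and hence exactly when $\varphi_i(\Gamma)=0$.

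The Jacobian determinant of $\lambda\mapsto(Ee_\lambda,E(Ye_\lambda))$ at zero is
$$E(\dot e_1)E(Y\dot e_2)-E(\dot e_2)E(Y\dot e_1).$$
This is a continuous quadratic function of the outcome distribution. It is nonzero for the uniform distribution on two points $y_i$ with $\varphi_i\{\Gamma(y_i)\}\ne0$. Mixing with that distribution shows that it is nonzero on an open dense set. The inverse function theorem completes the proof. ∎

### S3. Proof of Theorem 4

**Lemma 1.** *Let $M\le40$, and let each of $x_1(\tau),\dots,x_M(\tau)$ be a coordinate of $\tau\in\mathbb R^c$ plus a constant. Let $V\subset\mathbb R^M$ be a countable union of smooth images of open subsets of $\mathbb R^{M-c}$. For almost every $\beta$, the set of $\tau$ for which the $x_j(\tau)$ are distinct points of $\Lambda$ and $(F_\beta\{x_j(\tau)\})_{j\le M}\in V$ has a Lebesgue-null projection on its first coordinate.*

*Proof.* By polynomial interpolation, $\beta$ is a locally Lipschitz function of $\tau$, the point of $V$, and the last $40-M$ coefficients. These amount to $c+(M-c)+(40-M)=40$ parameters. The possible pairs $(\tau_1,\beta)$ thus form a null subset of $\mathbb R^{41}$, and Fubini's theorem applies. ∎

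We use the lemma countably many times, with sets $V$ and maps $x_j$ that do not depend on the two distributions. Fix $\beta$ outside the union of the exceptional sets.

*Step 1: an array of propensities.* Let the competitor have inverse link $G$, intercepts $b_k$ and index range $J=\sigma(I)$. By (2) with $k=1$, $\varepsilon$ is a continuous function of the index. By continuity, (2) then holds at every index value.

Let $B_2$ and $B_3$ be the sets of sums of two and of three of the $b_k$, with repetitions allowed. For $s$ with $s+B_2\subset J$, form an array with one row for each $v\in B_2$:
$$t_v=\sigma^{-1}(s+v),\qquad H_{vk}=F_\beta(t_v+a_k),\qquad U_w=G(s+w)\quad(w\in B_3).$$
There are at most ten rows, and the $t_v$ are distinct. Write $q_{vk}=1-H_{vk}$, $S_{vk}=\prod_{j\le k}q_{vj}$, $p_{vk}=S_{v,k-1}H_{vk}$ and $\varepsilon_v=\varepsilon(t_v)$. Equation (2) becomes
$$\frac1{U_{v+b_k}}=\frac1{H_{vk}}+\frac{\varepsilon_v}{p_{vk}}.\tag{5}$$

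We will show that every $\varepsilon_v$ vanishes. This suffices because, under Assumption 2 for the competitor, the points $s+v$ with $v=2\min b_k$, $\min b_k+\max b_k$ and $2\max b_k$ cover $J$.

Some of the points $t_v+a_k$ may coincide. Each coincidence holds on a closed set of $s$, whose boundary is nowhere dense. By continuity, it is enough to work on an interval of $s$ on which the pattern of coincidences is constant. There are finitely many patterns, including those among the sums of the $b_k$.

Join two rows if they share a point, and call the connected components *classes*. Within a class, all points move with one parameter, with offsets fixed by $a$ and the pattern. Each such parameter sweeps an interval as $s$ varies.

Let $c$ be the number of classes and $M\le40$ the number of distinct points. By nonresonance, each row has four distinct points, and two rows share at most one.

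*Step 2: some class has at least nine rows.* We first show that
$$|B_3|\le2|B_2|.\tag{6}$$
Represent each sum by its lexicographically least exponent vector in $\mathbb N^4$. Removing one unit from a chosen vector $m$ of degree three gives a chosen vector $n$ of degree two. Hence
$$3|B_3|=\sum_m\sum_km_k\le\sum_n\sum_k(n_k+1)=6|B_2|.$$

Now consider a class with $h\le8$ rows. Along a spanning tree, write $t_v=\tau+n_v\cdot a$, where the $n_v$ are distinct integer vectors with coordinate sum zero. With $e_k$ the unit vectors, any two vectors $n_v+e_k$ differ by at most 16 in $\ell^1$ norm. By nonresonance, distinct vectors give distinct points. After a translation, the $n_v$ are exponent vectors of monomials of a common degree.

Macaulay's (1927) theorem states that, among sets of $h$ monomials of a given degree, the lexicographic initial segment has the fewest products with a variable. In four variables the minima for $h=1,\dots,8$ are
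$$4,\ 7,\ 9,\ 10,\ 13,\ 15,\ 16,\ 18.$$
Each is at least $2h+2$. If every class has at most eight rows, (6) therefore gives $M\ge|B_3|+2c$.

Apply (2) with the two distributions interchanged. The four $U$'s of a row and any one of its $H$'s determine its other $H$'s rationally. Passing along shared points, the $U$'s and one $H$ per class determine all $M$ values of $F_\beta$. These values thus lie in a rational image of dimension at most $|B_3|+c\le M-c$, contradicting Lemma 1.

*Step 3: $\varepsilon$ vanishes on the large class.* Let $C$ be the class with at least nine rows. Its size forces the $b_k$ to be distinct.

Apply Lemma 1 to $C$ alone, with one parameter. No nonzero polynomial with rational coefficients in the values of $F_\beta$ at the points of $C$ can vanish on an interval of $s$. By Baire's theorem, these values are algebraically independent over $\mathbb Q$ for a dense set of $s$. Fix such an $s$ and treat the values as indeterminates.

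For $u=1,\dots,4$, call the four rows $b_u+b_j$ a *star*. At most one row is outside $C$, so at least two stars lie in $C$. In such a star, label row $b_u+b_j$ by $j$. By (5),
$$W_{jk}=\frac1{H_{jk}}+\frac{\varepsilon_j}{p_{jk}}\quad\text{satisfies}\quad W_{jk}=W_{kj}>1.$$

The three equations among rows $1,3,4$ are linear in $(\varepsilon_1,\varepsilon_3,\varepsilon_4)$. Their determinant vanishes only if $p_{13}p_{34}p_{41}=p_{31}p_{43}p_{14}$. Comparing irreducible factors, this requires
$$q_{31}q_{32}q_{33}=q_{41}q_{42}q_{13},$$
so rows 3 and 4 would share two points. For rows $1,2,4$, the corresponding identity is $q_{21}q_{22}q_{23}=q_{41}q_{12}q_{13}$, so rows 1 and 2 would share two points. Both systems are therefore nonsingular. Each expresses its three $\varepsilon$'s as rational functions of the indeterminates in its own three rows.

Take $i\in\{2,3\}$. Row $i$ shares at most three points with the rest of the star, so some $x=H_{ik}$ appears in none of the other three rows. Consequently, $W_{ij}=W_{ji}$ is free of $x$ for every $j\neq i$. We also have
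$$\varepsilon_i=S_{i,j-1}(H_{ij}W_{ij}-1).\tag{7}$$
For $j\notin\{i,k\}$, this shows that $\varepsilon_i$ is free of $x$ if $j<k$, and that $\varepsilon_i/(1-x)$ is free of $x$ if $j>k$.

If $k\ne i$, then (7) with $j=k$ gives $\varepsilon_i=S_{i,k-1}(xW_{ik}-1)$. The two alternatives force $W_{ik}=0$ or $W_{ik}=1$, and both are impossible. Hence $k=i$. Taking $j=1$ and $j=4$ shows that both $\varepsilon_i$ and $\varepsilon_i/(1-x)$ are free of $x$. Thus $\varepsilon_2=\varepsilon_3=0$.

These zeros spread through $C$. Suppose a row $v\in C$ shares its $U$'s at two calls $j<l$ with rows of $C$ on which $\varepsilon=0$. These $U$'s are then indeterminates $X_j$ and $X_l$, and (5) gives
$$\frac{\varepsilon_v}{S_{v,j-1}}=\frac{H_{vj}}{X_j}-1=q_{vj}\cdots q_{v,l-1}\Big(\frac{H_{vl}}{X_l}-1\Big).$$
The middle expression is invariant under a common rescaling of all indeterminates. The last expression is invariant only if it is zero. Hence $\varepsilon_v=0$.

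This rule applies first to rows 1 and 4 of each of the two stars, through calls 2 and 3. It then applies to every other row of $C$, through the two calls that index those stars. By continuity, $\varepsilon=0$ on $C$ throughout the interval of $s$.

*Step 4: no row is outside $C$.* Suppose $v=b_j+b_k$ is outside $C$, so that $c=2$. Its value $U_{v+b_l}$ is shared with another row unless $l=j=k$. At three calls $l_1<l_2<l_3$, it therefore equals a value $X_l$ of $F_\beta$ at a point of $C$. By (5),
$$\varepsilon_v=S_{v,l_1-1}\Big(\frac{H_{vl_1}}{X_{l_1}}-1\Big),\qquad H_{vl}=X_l\Big(1+\frac{\varepsilon_v}{S_{v,l-1}}\Big)\quad(l=l_2,l_3).$$
These equations successively express two of the $M$ values as rational functions of the other $M-2$, contradicting Lemma 1. Every row thus belongs to $C$, and $\varepsilon=0$. ∎

### S4. Proof of Proposition 2

Under either identifying link, $r=f_2/f_1$ is a continuous, strictly decreasing function of the index. The competing index is therefore $\sigma(\Gamma)$ for a continuous, strictly increasing $\sigma$ on $I$.

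The function $\varepsilon$ is continuous in the index and has mean zero, so it vanishes at some point. There $\tilde\pi_k=\pi_k$ for all $k$, and Theorem 1(c) gives $|b_j-b_k|\le|\operatorname{logit}\pi_j-\operatorname{logit}\pi_k|$. Thus the right side of (4) is at least $3(\max b_k-\min b_k)$.

For $t<t'$, Theorem 1(c) also gives $\sigma(t')-\sigma(t)\ge\log\{\tilde\pi_1(t')/\tilde\pi_1(t)\}$. Now
$$\tilde\pi_1=\frac{f_1}{\sum_kf_k}\,(1-\tilde S_4),$$
and both factors increase with the index. The length of $\sigma(I)$ is therefore at least the left side of (4), so the competitor satisfies Assumption 2. ∎
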